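# Parametric Optimization with Test Points of Bounded Algebraic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination minimizes a quadratic function under parametric linear constraints by means of test points that are rational in the data. We ask which objective functions become accessible when test points of algebraic degree δ are admitted. Let $q$ be real-analytic. Suppose that at some non-critical point its Hessian, restricted to the tangent space of the level set, has rank at least $4\delta$ and at least $2\delta$ positive eigenvalues. We show that if $q$ has a minimum point of degree at most δ on every polytope, then, locally on a dense open set, $q$ is a function of at most δ quotients $\ell_i/\sqrt Q$, with linear $\ell_i$ and a single quadratic $Q$. The number δ is attained for every δ. For convex polynomials of degree $d$ we also treat arbitrarily nested radicals: these suffice only for polynomials in one quadratic form and a number of linear forms bounded in terms of $d$.

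## 1 Introduction

A linear function attains its minimum on a polytope at a vertex, and Cramer's rule expresses this vertex rationally in the data. In 1994 Weispfenning gave an elimination method that does the same for quadratic objective functions, convex or not, with parametric coefficients (see [Weispfenning 1]). Its output is a finite list of rational test points, one of which is optimal. He remarked that quotients of linear polynomials can be handled too. Rational minimum points are also what places quadratic programming in NP (see [Vavasis]).

For other objective functions rationality is lost. This happens already for cubics (see [Bienstock et al.]), and for sums of distances even radicals fail (see [Bajaj]). Later elimination methods, however, admit roots of polynomials of bounded degree as test points (see [Weispfenning 2, Košta & Sturm]). One may therefore hope to reach a much larger class of objective functions in many variables.

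The main purpose of this paper is to show that very little is gained. Under a curvature hypothesis, which for strongly convex functions says only that there are more than $4\delta$ variables, test points of degree δ force the local form

$$q=f\left(\frac{\ell_1}{\sqrt Q},\dots,\frac{\ell_e}{\sqrt Q}\right),\qquad e\le\delta .$$

So there is always just one quadratic polynomial, and each unit of degree pays for at most one linear polynomial. The bound $e\le\delta$ is sharp. The function $q$ need not be algebraic, and the number of test points plays no role.

The closest earlier results are of two kinds. The algebraic degree of optimization problems with *generic* polynomial data is computed in [Nie & Ranestad]; this leaves open which special functions have small degree. In the theory of foliations, the cases of one and two tangencies with a general line are classified in [Jouanolou] and [Cerveau & Lins Neto]. These classifications require the direction of the gradient to be rational. Moreover, lines alone cannot give our conclusion for $\delta\ge2$, since a cubic has at most two isolated critical points on a line. We know of no earlier structure theorem for arbitrary δ.

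Geometrically, the proof has two steps. First, a small number of critical points forces a linear dependence among gradients and Hessians, from which $Q$ can be read off. This adapts the classical device of projecting a variety from its own points. Second, once $Q$ is known, the critical points on a face become the intersection of a fixed $e$-dimensional variety in $\mathbf P^{2e-1}$ with a linear space. The classical lower bound for the degree of a variety then gives $e\le\delta$.

The paper is organized as follows:

- Section 2 defines the solution degree and states the main theorem.
- Section 3 translates the hypothesis into a count of complex critical points.
- Section 4 extracts the quadratic form.
- Section 5 completes the proof and gives a converse.
- Section 6 treats radicals for convex polynomials. The bound obtained there is not explicit.
- Section 7 contains examples, among them those showing sharpness.

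## 2 Objective functions of bounded solution degree

Throughout, $q$ is a real-analytic function on a connected open set $\Omega\subseteq\mathbf R^n$. A **polytope** is a non-empty compact subset of Ω given by a system $Ax\ge b$ with real coefficients. It need not have full dimension.

The **solution degree** $\delta(q)$ is the least δ for which there is a countable field $\mathbf k\subset\mathbf R$ with the following property: on every polytope $Ax\ge b$, the function $q$ has a minimum point $x$ with

$$[\,\mathbf k(A,b,x):\mathbf k(A,b)\,]\le\delta .$$

If no such δ exists we put $\delta(q)=\infty$.

Suppose an elimination method produces, for each number of constraints, a finite list of test points, each rational in $A$, $b$ and one root of an equation of degree at most δ. Then $\delta(q)\le\delta$: let $\mathbf k$ be generated by the constants in the lists. So a lower bound for $\delta(q)$ applies to every such method. The algorithms in [Weispfenning 1] give $\delta(q)=1$ for quadratic $q$.

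We call $x$ **regular** if $dq_x\neq0$. We then write $B_x$ for the restriction of the Hessian to $\ker dq_x$.

We consider local representations

$$q=f(z_1,\dots,z_e),\qquad z_i=\ell_i/\sqrt Q, \tag{1}$$

where $f$ is analytic, and $\ell_i$ and $Q$ are real polynomials of degree at most 1 and 2, respectively. Let $e(q)$ be the least $e$ for which (1) holds on some non-empty open set. Taking $Q=1$ shows that $e(q)\le n$. If $z\cdot\nabla f\ne0$, we put

$$p(z)=\frac{\nabla f(z)}{z\cdot\nabla f(z)}$$

and let $X(f)$ be the Zariski closure of the points $(z:p(z))$ in complex projective space $\mathbf P^{2e-1}$.

**Theorem 2.1 (Bounded solution degree)** *Let $\delta(q)\le\delta$. Suppose that at some regular point $B_x$ has rank at least $4\delta$ and at least $2\delta$ positive eigenvalues. Then there are $Q$ and linearly independent $\ell_1,\dots,\ell_e$ such that near every point of a dense open subset of Ω a representation (1) holds, for $Q$ or for $-Q$, with $z\cdot\nabla f\neq0$ and*

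$$\dim X(f)=e,\qquad e\le\deg X(f)\le\delta .$$

**Corollary 2.2 (Lower bound)** *If $B_x$ is positive definite at some regular point, then*

$$\delta(q)\ge\min\{e(q),\,n/4\}\ge e(q)/4 .$$

**Proof.** If $\delta(q)<n/4$, then $B_x$ has rank $n-1\ge4\delta(q)$, and the theorem applies. □

We use the following standard facts over $\mathbf C$.

- **(J)** The transcendence degree of a family of algebraic functions is the generic rank of its Jacobian.
- **(K)** Let a connected algebraic group act transitively on a variety. A general translate of one subvariety misses another if their dimensions add up to less than the ambient dimension. It meets it transversally if the dimensions are complementary (see [Kleiman]).
- **(D)** An irreducible projective variety that lies in no hyperplane has degree greater than its codimension (see [Eisenbud & Harris]).
- **(B)** The intersection of a projective variety $X$ with a linear subspace has at most $\deg X$ isolated points (see [Fulton], section 12.3).

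## 3 Counting critical points

In this section we pass from real minimum points to complex critical points.

Put $V=\mathbf C^{n+1}$ and identify $x\in\Omega$ with $(1,x)$. Extend $q$ to the cone $\hat\Omega$ of positive multiples of these vectors, homogeneously of degree 0. Let $\xi(x)\in V^*$ be the differential of the extension and $H_x:V\to V^*$ its Hessian. Euler's relations read

$$\langle\xi(x),x\rangle=0,\qquad H_xx=-\xi(x). \tag{2}$$

At a regular point, $x$ is thus isotropic for $H_x$ but not in its kernel, and the form induced on $x^\perp/x$ is $B_x$. Hence

$$\operatorname{rank}H_x=\operatorname{rank}B_x+2. \tag{3}$$

Let $W\subseteq\mathbf P(V)\times\mathbf P(V^*)$ be the Zariski closure of the pairs $(x,\xi(x))$ with $x$ regular. By analyticity, $W$ is irreducible and is already the closure of the pairs over any non-empty open set. It lies in the flag variety $\mathcal F=\{\langle\xi,x\rangle=0\}$.

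A **$j$-flat** is a subspace $\Lambda\subseteq V$ of dimension $j+1$, and $G_j$ is the Grassmannian of $j$-flats. Put $\sigma(\Lambda)=\mathbf P(\Lambda)\times\mathbf P(\Lambda^\perp)\subseteq\mathcal F$, and let

$$I_j=\{(w,\Lambda)\in W\times G_j\mid w\in\sigma(\Lambda)\}.$$

This is a Grassmann bundle over $W$. If $\dim W=n$, it is irreducible of dimension $n+j(n-1-j)=\dim G_j$. We then write $\delta_j$ for the number of points of $W\cap\sigma(\Lambda)$ for general Λ. These are the characteristic numbers of web geometry (compare [Pereira & Pirio]).

**Lemma 3.1** *Let $\delta(q)\le\delta$, and suppose $B_x$ has at least $j\ge1$ positive eigenvalues at some regular point. Then $\dim W=n$ and $\delta_j\le\delta$.*

**Proof.** Choose a $j$-dimensional affine subspace through that point, tangent to the level set, on which the Hessian is positive definite. After a permutation of the coordinates, the nearby subspaces are the graphs $x''=c+Ux'$ with $x'\in\mathbf R^j$. The parameters $u=(c,U)$ form an affine chart of $G_j$.

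Confine $x'$ to a small rational box around the given point. For $u$ in a small ball we obtain a polytope on which $q$ is strictly convex. Its unique minimum point $x(u)$ is a non-degenerate critical point on the subspace and depends analytically on $u$.

Let $\zeta(u)$ be an integer linear combination of the coordinates of $x(u)$. Every $u$ satisfies $g(u,\zeta(u))=0$ for some non-zero $g\in\mathbf k[u,\zeta]$ of degree at most δ in ζ. There are only countably many $g$. So one of these equations holds on a set of positive measure, and hence identically. By the primitive element theorem, $L=\mathbf C(u,x(u))$ has degree at most δ over $\mathbf C(u)$. In particular, $L$ is closed under differentiation with respect to $u$.

The critical point satisfies $\nabla'q+U^T\nabla''q=0$, so $\nabla''q\ne0$. Differentiate this equation in a direction $(\dot c,\dot U)$ with $\dot c=-\dot Ux'$. We get

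$$M\dot x'+\dot U^T\nabla''q=0,$$

where $M$ is the invertible Hessian of $q$ on the subspace. Let $\dot U$ have a single entry 1, in row $i$ and column 1. Then $\dot x'$ is the $i$-th entry of $\nabla''q$ times a non-zero vector independent of $i$. The entries of $\dot x'$ lie in $L$. Hence so do the ratios of the entries of $\nabla''q$, and then those of $\xi(x(u))$.

These ratios are algebraic functions of $u$ and analytic functions of $x(u)$, and $x(u)$ fills an open set. By (J), $\dim W=n$. The image of $u\mapsto(x(u),\xi(x(u)),u)$ is dense in $I_j$, because it dominates $G_j$. So $L$ is the function field of $I_j$, and $\delta_j\le\delta$. □

We also need the problem in which the point is confined to one flat and the gradient must vanish on another.

**Lemma 3.2** *Let $\dim W=n$. For a general $j$-flat Λ and a general $(j-1)$-flat $\Lambda'$, the variety $W$ meets $\mathbf P(\Lambda)\times\mathbf P(\Lambda'^\perp)$ in $\delta_j+\delta_{j-1}$ points.*

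**Proof.** By (K), the number of points is the intersection number, which we may compute with $\Lambda'\subset\Lambda$. In that case the restriction of $\langle\xi,x\rangle$ to $\mathbf P(\Lambda)\times\mathbf P(\Lambda'^\perp)$ is the product of a linear form in $x$ and a linear form in ξ. Its divisor is $\sigma(\Lambda')+\sigma(\Lambda)$. Since $W\subseteq\mathcal F$, the number sought is $W\cdot\sigma(\Lambda')+W\cdot\sigma(\Lambda)$, computed in $\mathcal F$. By (K) for the action of $GL(V)$ on $\mathcal F$, this is $\delta_{j-1}+\delta_j$. □

## 4 Extracting the quadratic form

In this section the hypotheses of Theorem 2.1 are in force.

**Proposition 4.1** *For all $a_0,\dots,a_{2\delta}\in\hat\Omega$, the $4\delta+1$ covectors*

$$\xi(a_0),\qquad \xi(a_i),\quad H_{a_0}a_i\qquad(1\le i\le2\delta)$$

*are linearly dependent.*

**Proof.** Put $j=2\delta$. If the covectors are independent for one tuple, then by analyticity they are independent on a dense open set of tuples. So we can choose a tuple for which they are independent whichever point takes the role of $a_0$.

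Let Λ be the span of $a_0,\dots,a_j$. By (2) their images under $H_{a_0}$ are independent, so Λ is a $j$-flat. Let $N$ be the common kernel of $\xi(a_0),\dots,\xi(a_j)$. For each $i$, the $j$ covectors $H_{a_i}a_m$ with $m\ne i$ are independent on $N$. They remain so on a general $j$-dimensional subspace $\Lambda'\subseteq N$.

Consider the system $\xi(x)|_{\Lambda'}=0$ for $x\in\mathbf P(\Lambda)$. Each $a_i$ is a solution, and the Jacobian there is the pairing of $\Lambda/a_i$ with $\Lambda'$ given by $H_{a_i}$. This pairing is non-degenerate. So all $j+1$ solutions persist under small complex perturbations of Λ and $\Lambda'$. Lemmas 3.1 and 3.2 now give

$$2\delta+1\le\delta_j+\delta_{j-1}\le2\delta,$$

a contradiction. □

For a quadratic form $Q$ on $V$ we write $Qx\in V^*$ for the associated covector, so that $Q(x)=\langle Qx,x\rangle$. A **splitting** consists of a quadratic form $Q$ and a subspace $E\subseteq V^*$, both defined over $\mathbf R$, and a non-zero real meromorphic function μ on $\hat\Omega$, such that

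$$\xi(x)=\mu(x)\,\bigl(Qx-\eta(x)\bigr)\qquad\text{with }\eta(x)\in E. \tag{4}$$

**Proposition 4.2** *There is a splitting with $\dim E\le2\delta$.*

**Proof.** By (3) we can fix a regular point $a_0$ such that $Q=H_{a_0}$ has rank $\rho\ge4\delta+2$. Since $Q$ is a derivative of ξ, the span of the values of ξ contains $\operatorname{im}Q$.

Call $\mathbf a=(a_1,\dots,a_h)$ **free** if $\xi(a_0)$ and the $\xi(a_i)$, $Qa_i$ with $1\le i\le h$ are independent. Write $E(\mathbf a)$ for their span. Let $h$ be the greatest length of a free tuple. By Proposition 4.1, $h\le2\delta-1$.

Fix a free tuple $\mathbf a$ of this length. By maximality, $\xi(x)$ and $Qx$ are dependent modulo $E(\mathbf a)$ for every $x$. Neither lies in $E(\mathbf a)$ identically, since $2h+1<\rho$. Hence

$$\xi(x)\equiv\mu(x)\,Qx \pmod{E(\mathbf a)}$$

for a unique non-zero meromorphic μ.

If two free tuples of length $h$ differ in one entry, the sum of their spans has dimension at most $2h+3<\rho$. So they give the same μ. For general $\mathbf a'$, all the tuples $(a'_1,\dots,a'_i,a_{i+1},\dots,a_h)$ are free, because this is so at $\mathbf a'=\mathbf a$. Thus a general $\mathbf a'$ gives the same μ as $\mathbf a$.

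Let $E$ be the span of the values of $\eta(x)=Qx-\xi(x)/\mu(x)$. For general $\mathbf a'$ we have

$$E+\langle Qa'_1,\dots,Qa'_h\rangle\subseteq E(\mathbf a').$$

The $Qa'_i$ are general elements of $\operatorname{im}Q$. Modulo $E$ they are therefore independent or span all of $\operatorname{im}Q$. The latter is impossible, as $2h+1<\rho$. So $\dim E+h\le2h+1$, and $\dim E\le2\delta$. □

## 5 The exact number of linear forms

**Proof of Theorem 2.1.** Choose a splitting with $e=\dim E$ minimal, so that $e\le2\delta$. Let $\ell_1,\dots,\ell_e$ be a real basis of $E$. Let $K\subseteq V$ be their common kernel and $y:V\to V/K=E^*$ the projection.

Adding to $Q$ a quadratic form $R$ in the $\ell_i$ gives another splitting, with $\eta+Rx$ in place of η. If $\ell_i\notin\operatorname{im}Q$, then $\operatorname{im}(Q+\ell_i^2)=\operatorname{im}Q+\langle\ell_i\rangle$. So we may assume $E\subseteq\operatorname{im}Q$. Then $\operatorname{im}Q$ contains all values of ξ, and

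$$\rho:=\operatorname{rank}Q\ge4\delta+2.$$

*Step 1: The representation.* Consider the dense open set where $Qx\notin E$, $Q(x)\ne0$, and μ is finite and non-zero. There $(y,Q)$ is a submersion. By (4), $q$ is locally a function of $(y,Q)$, and homogeneity gives (1). Where $Q<0$, we first change the signs of $Q$, μ and η. Differentiating (1) and comparing with (4), we find

$$\mu=-\frac{z\cdot\nabla f}{Q(x)},\qquad (y,\eta)=\sqrt{Q(x)}\,\bigl(z,p(z)\bigr). \tag{5}$$

Let $\hat X\subseteq E^*\oplus E$ be the Zariski closure of the pairs $(y(x),\eta(x))$. It is the cone over an irreducible variety $X$, and $X=X(f)$ up to the sign of η.

By (2) and (4), $Q(x)=\langle\eta,y\rangle$. So $(y,\eta)$ and $(y,Q)$ determine each other locally, and $x\mapsto(y,\eta)$ has rank $e+1$. Its coordinates are algebraic functions, because $\dim W=n$ and $\xi/\mu=\xi\,\langle Qx,v\rangle/\langle\xi,v\rangle$ for general $v\in K$. By (J), $\dim X=e$.

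*Step 2: $X$ lies in no hyperplane.* Otherwise there is a real relation $\langle\eta(x),v\rangle=\ell(x)$ with $\ell\in E$ and $v\notin K$. Choose a real $m\in E$ with $m(v)=1$ and put $R=2m\ell-\ell(v)m^2$, so that $Rv=\ell$. After replacing $Q$ by $Q-R$, all values of η vanish on $v$. This contradicts the minimality of $e$. By (D),

$$\deg X\ge(2e-1-e)+1=e.$$

It remains to prove $\deg X=\delta_j$ for $j=2\delta$.

*Step 3: Recovering $W$ from $X$.* The form $Q|_K$ has rank at least $\rho-2e\ge2$. So on each translate of $K$, all level sets of $Q$ except at most one are irreducible. The map $(y,\eta)\mapsto(y,\langle\eta,y\rangle)$ on $\hat X$ is dominant. Hence there is a dense open $X^\circ\subseteq X$ on whose cone $\hat X^\circ$ we have $\langle\eta,y\rangle\ne0$ and the quadric $\{x\mid y(x)=y,\ Q(x)=\langle\eta,y\rangle\}$ is irreducible.

Let $W^\circ$ be the set of pairs $(x,\eta)$, up to a common scalar, with

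$$(y(x),\eta)\in\hat X^\circ,\qquad Q(x)=\langle\eta,x\rangle,\qquad Qx\notin E.$$

The first two conditions define a hypersurface in $\hat X^\circ\times K$ whose fibres over $\hat X^\circ$ are irreducible hypersurfaces. So $W^\circ$ is irreducible of dimension $n$. The map $(x,\eta)\mapsto(x,Qx-\eta)$ from $W^\circ$ to $\mathbf P(V)\times\mathbf P(V^*)$ is injective, and its image contains $(x,\xi(x))$ for general $x$. The image is therefore a dense constructible subset of $W$.

*Step 4: Critical points as a linear section.* Let Λ be a general $j$-flat. All points of $W\cap\sigma(\Lambda)$ then come from $W^\circ$. Since $j+1+e\le\rho$, the form $Q|_\Lambda$ is non-degenerate and $\Lambda\cap Q^{-1}(E)=0$.

For $\eta\in E$ let $x_\eta\in\Lambda$ be the unique solution of $(Qx-\eta)|_\Lambda=0$, and put $S_\Lambda\eta=y(x_\eta)$. The map $S_\Lambda:E\to E^*$ is symmetric, because $\langle\eta',x_\eta\rangle=\langle Qx_{\eta'},x_\eta\rangle$. The equation $Q(x_\eta)=\langle\eta,x_\eta\rangle$ holds automatically. Consequently,

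$$\delta_j=\bigl|\,X^\circ\cap\mathbf P(\text{graph of }S_\Lambda)\,\bigr|. \tag{6}$$

*Step 5: $S_\Lambda$ is a general symmetric map.* Use $Q$ to identify $E$ with a subspace of the non-degenerate quadratic space $\bar V=V/\ker Q$. Then $x_\eta$ is the orthogonal projection of η to Λ.

Let $S$ be a quadratic form on $E$ such that $S$ and $S'=Q|_E-S$ are non-degenerate. Embed $E$ diagonally in the non-degenerate orthogonal sum

$$(E,S)\perp\mathbf C^{\,j+1-e}\perp(E,S')\perp\mathbf C^{\,\rho-j-1-e}.$$

This embedding is isometric. By Witt's extension theorem, it extends to an isometry of $\bar V$ onto the sum. The first two summands, lifted to $V$, give a $j$-flat with $S_\Lambda=S$.

The graphs of symmetric maps form a dense open subset of the Lagrangian Grassmannian of $E^*\oplus E$. The symplectic group acts transitively on this Grassmannian and on $\mathbf P^{2e-1}$. By (K), a general graph meets $X$ in exactly $\deg X$ points, all in $X^\circ$. Now (6) and Lemma 3.1 give $\deg X=\delta_j\le\delta$. □

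The same linear algebra produces minimum points, which gives a converse.

**Theorem 5.1 (Converse)** *Let (1) hold on Ω with linearly independent $\ell_i$ and $z\cdot\nabla f\ne0$. Suppose that every point is regular with $B_x$ positive definite, that $\dim X(f)=e$, and that all points $(z:p(z))$ are smooth points of $X(f)$. Then $\delta(q)\le\deg X(f)$.*

**Proof.** Let $Q$, the $\ell_i$ and $X=X(f)$ be defined over a countable real field $\mathbf k$. Define μ and η by (5), so that (4) holds.

Let $x$ be a minimum point on a polytope, and let Λ be the flat spanned by the smallest face containing $x$. Then $x$ is a non-degenerate critical point on $\mathbf P(\Lambda)$. The linear space

$$Z=\{(x',\eta')\in\Lambda\times E\mid(Qx'-\eta')|_\Lambda=0\}$$

is defined over $\mathbf k(A,b)$ and contains $(x,\eta(x))$.

The map $(x',\eta')\mapsto(y(x'),\eta')$ is injective on $Z$. Otherwise there is a real $v\ne0$ in $K\cap\Lambda$ with $Qv|_\Lambda=0$. It is not a multiple of $x$, since $Q(x)>0$, and $q$ is constant along $x+tv$. This contradicts the definiteness of $B_x$. Let $Z'$ be the image of $Z$.

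We claim that $(y(x):\eta(x))$ is isolated in $X\cap\mathbf P(Z')$. By (5) and smoothness, $(y,\langle\eta,y\rangle)$ are local coordinates on $\hat X$. Suppose a nearby $(x',\eta')\in Z$ maps into $\hat X$. Since $\langle\eta',x'\rangle=Q(x')$, we get $\eta'=\eta(x')$. So $x'$ is critical on $\mathbf P(\Lambda)$, and hence a multiple of $x$. This proves the claim.

By (B), the point has degree at most $\deg X$ over $\mathbf k(A,b)$, and $x$ is recovered from it by linear algebra. □

**Remarks**

(i) For strongly convex $q$ in more than $4\delta$ variables, Theorems 2.1 and 5.1 characterize solution degree at most δ near a general point.

(ii) Theorem 2.1 uses only polytopes of dimensions $2\delta-1$ and $2\delta$.

(iii) Some curvature hypothesis is needed (see Example 3). We do not claim that the thresholds $4\delta$ and $2\delta$ are optimal.

## 6 Test points given by radicals

Successive elimination may nest square roots, and the degree then grows with the number of variables. In this section we show that for convex polynomials even arbitrary radicals lead to a restriction of the same kind.

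**Theorem 6.1 (Radicals)** *For every $d$ there is a number $r(d)$ with the following property. Let $q$ be a convex real polynomial of degree at most $d$ in any number of variables, and let $\mathbf k\subset\mathbf R$ be a countable field. Suppose that on every polytope $Ax\ge b$ some minimum point of $q$ is expressible by radicals over $\mathbf k(A,b)$. Then, over $\mathbf C$, $q$ is a polynomial in one quadratic form and at most $r(d)$ linear forms.*

We use the following universality theorem ([Kazhdan & Ziegler], Theorem 2.13(1); compare [Bik et al.], Corollary 2.5.4).

**(U)** Given $m$ and positive degrees $d_1,\dots,d_s$, there is an $R\ge1$ with the following property. Let $g_1,\dots,g_s$ be complex forms of these degrees. Suppose that no non-trivial linear combination of forms $g_i$ of equal degree is a sum of fewer than $R$ products of two forms of lower degree; for linear forms this means independence. Then every tuple of polynomials in $m$ variables of degrees at most $d_1,\dots,d_s$ equals $(g_i\circ\alpha)$ for some affine map α.

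**Proof of Theorem 6.1.** We may assume that $\mathbf k$ contains the coefficients of $q$.

*Step 1: Regularization.* For given degrees $d_i$, consider the polynomials

$$Z_i+\sum_\beta Z_{i\beta1}\cdots Z_{i\beta d_i}\qquad(1\le i\le s) \tag{7}$$

in distinct variables, where β runs over the monomials of degree at most $d_i$ in six variables. Let $m$ be the number of variables in (7), and take $R$ from (U).

We apply the usual regularization procedure (compare [Ananyan & Hochster]). Start with the homogeneous components of $q$ of positive degree. While the hypothesis of (U) fails, replace one of the forms by fewer than $2R$ forms of lower degree, so that $q$ remains a polynomial in the forms. The multiset of degrees decreases in a well-ordering, and each multiset has finitely many possible successors. By König's lemma we arrive at $q=F(g_1,\dots,g_s)$ with $s\le r(d)$, where (7) is a restriction of $(g_i)$.

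Call a tuple $P$ of polynomials in $j\le6$ variables **admissible** if $\deg P_i\le d_i$. Every such tuple arises from (7) by putting $Z_i=0$ and turning each product into one term of $P_i$. This gives affine maps $\alpha_P:\mathbf C^j\to\mathbf C^n$, depending continuously on $P$, with

$$q\circ\alpha_P=F(P).$$

Because of the variables $Z_i$, we have $dq\neq0$ at the image of any point where $dF\ne0$.

*Step 2: An obstruction.* Let the variables be $z_1,\dots,z_5$ and possibly $t$, so that $j\in\{5,6\}$. Let Θ be a connected complex manifold. A **symmetric family** is a holomorphic family of admissible tuples $P_\theta$, $\theta\in\Theta^5$, with two properties:

- It is invariant under simultaneous permutation of the $\theta_a$ and the $z_a$.
- For θ outside a proper analytic subset and each $a$, the function $F(P_\theta)$ has a non-degenerate critical point at which $dF\ne0$, $z$ is the unit vector $\mathbf e_a$, and $t=\theta_a$ if $t$ occurs.

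We claim that no symmetric family exists. Suppose there is one. Join θ to any permutation of itself by a path avoiding the exceptional set. Then undo the permutation of the $z_a$ by a path in $GL_5(\mathbf C)$. This is a loop of admissible tuples along which the five critical points stay non-degenerate and undergo the given permutation.

Non-degeneracy makes $\alpha_P$ injective, so we obtain loops in $G_j$. Move them slightly, together with their base point, into the open set over which $I_j\to G_j$ is a finite covering. The five points persist and are permuted as before. So the monodromy group has a subgroup that maps onto $S_5$. The monodromy group is the Galois group of the normal closure of $\mathbf C(I_j)/\mathbf C(G_j)$ (see [Harris]), which is therefore not solvable.

On the other hand, $B_x$ has rank at least $j$ at these critical points, and hence at general real points. By convexity it has at least $j$ positive eigenvalues there. Take the polytopes from the proof of Lemma 3.1, with the entries of $u$ algebraically independent over $\mathbf k$. Then $\mathbf k(u,x(u))$ is the function field of $I_j$ over $\mathbf k$. By hypothesis its normal closure over $\mathbf k(u)$ is solvable, and it remains so over $\mathbf C$. This contradiction proves the claim.

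*Step 3: Construction of symmetric families.* Write $F=F(l,w)$, where $l$ stands for the linear forms among the $g_i$ and $w$ for the others. If $F$ does not involve $w$, we are done. Otherwise we distinguish three cases according to the direction of $\nabla_wF$.

1. *For some $l_0$ the direction varies with $w$.* Put $F_0=F(l_0,\cdot)$. There are a regular point $w_0$ and a vector $c$ with $dF_0(c)=0$ and $D^2F_0(c,c)\ne0$ at $w_0$. Otherwise the general level sets would be unions of hyperplanes, which are parallel because different levels are disjoint.

   Put $\gamma=w_0-c$. Near $w_0$, the equation $\nabla F_0(w)\cdot(w-\gamma)=0$ defines a smooth connected hypersurface Θ transversal to $c$. With $c_a=\theta_a-\gamma$, take
   $$P_\theta=\Bigl(l_0,\ \gamma+\sum_ac_az_a^2\Bigr).$$
   The point $\mathbf e_a$ is critical. The Hessian there is diagonal, with entries $4D^2F_0(c_a,c_a)\ne0$ and $2\nabla F_0(\theta_a)\cdot c_b$ for $b\ne a$. The latter do not vanish identically, since the lines from γ through Θ fill an open set. So this is a symmetric family.

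2. *The direction depends only on $l$, but is not constant.* Choose a line $(l(t),w(t))$, and put $\psi(t)=F(l(t),w(t))$ and $\lambda(t)=\nabla_wF(l(t),w(t))$. For a general line, $\psi'\ne0$ and $\lambda,\lambda'$ are independent on a small disc Θ. Choose a holomorphic $c(t)$ with $\lambda\cdot c=0$ and $\lambda'\cdot c=-\psi'$, and take
   $$P_\theta=\Bigl(l(t),\ w(t)+\sum_ac(\theta_a)z_a^2\Bigr).$$
   For fixed $t$, the function $F(l(t),w)$ depends only on $\lambda(t)\cdot w$. Hence
   $$F(P_\theta)=\psi(t)+\tau+O(\tau^2),\qquad\tau=\sum_a\bigl(\lambda(t)\cdot c(\theta_a)\bigr)z_a^2 .$$
   At $(t,z)=(\theta_a,\mathbf e_a)$ we have $\tau=0$ and $d\tau=-\psi'\,dt$, so the point is critical. The Hessian consists of a block in $(t,z_a)$ with determinant $-4\psi'(\theta_a)^2$ and of diagonal entries $2\lambda(\theta_a)\cdot c(\theta_b)$ for $b\ne a$. These do not vanish identically, since $\lambda'\cdot c\ne0$. Again we have a symmetric family.

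3. *The direction is a constant λ.* Then $F=\Phi(l,\lambda\cdot w)$ for a polynomial Φ. Suppose $\lambda\cdot w$ involves a form of degree at least 3. Then there is an admissible tuple with $l=l_0$ and
   $$\lambda\cdot w=\gamma+\sum_a(2z_a^3-3z_a^2).$$
   For general constants $l_0,\gamma$ this is a symmetric family, with Θ a point.

By Step 2, only the third case can occur, and $\lambda\cdot w$ involves only quadratic forms. This is the required representation. □

## 7 Examples

**Example 1.** This series shows that the bound $e\le\delta$ is sharp for every δ. For $n\ge2\delta$ let

$$q=\frac{x_1^2+\dots+x_n^2}{1-x_1^2-\dots-x_{\delta-1}^2}$$

on the set where the denominator is positive. In homogeneous coordinates $q=N/R$, where $R$ has rank δ. For $c\ge0$ the form $N-cR$ is positive definite on $x_0=0$. So every point other than the origin is regular, with $B_x$ positive definite.

Let $x$ be a minimum point on a polytope, $c=q(x)$, and Λ the flat spanned by the smallest face containing $x$. Then $x$ spans the kernel of $(N-cR)|_\Lambda$, and so is rational in $c$ and the data. The polynomial $\det\bigl((N-tR)|_\Lambda\bigr)$ has degree at most δ in $t$. It vanishes at $c$, but not at $-1/2$, where the form is positive definite. Hence $\delta(q)\le\delta$.

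Suppose (1) held with fewer than δ linear forms, and let $K$ be their common kernel. Then, for some function ν,

$$\langle(N-q(x)R)x,v\rangle=\nu(x)\langle Qx,v\rangle\qquad(v\in K).$$

The space $K\cap\ker R$ has dimension at least $n+2-2\delta\ge2$. For independent $v_1,v_2$ in it, the linear forms $Nv_1,Nv_2$ are independent, and $Nv_i=\nu\,Qv_i$. Unique factorization shows that ν is constant. Since $\dim K>\dim\ker R$, there is also a $v\in K\setminus\ker R$. The displayed equation for this $v$ makes $q$ a quotient of linear forms, so that $B_x=0$. This is false.

Thus $e(q)=\delta$. For $n>4\delta$, Corollary 2.2 also gives $\delta(q)=\delta$.

**Example 2.** For $\delta=1$, Theorem 2.1 leaves only functions of $Q/\ell^2$. The quotients $Q/\ell^2$ are the conic functions of [Davidon], and they include the quadratic and linear-fractional functions of [Weispfenning 1].

For $\delta=2$, the one further possibility is that $e=2$ and $X(f)$ is a quadric surface. So $f$ satisfies $\Phi(z,p(z))=0$ for a quadratic form Φ in four variables. This is a first-order differential equation for the level curves of $f$. Two instances are:

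| $q$ | $f$ | $X(f)$ |
|---|---|---|
| $\ell+\sqrt Q$ | $(z_2+1)/z_1$, with $\ell_1=1$, $\ell_2=\ell$ | $p_2^2=z_1p_1+z_2p_2$ |
| $\ell_1^a\ell_2^bQ^{-(a+b)/2}$, with $ab(a+b)\ne0$ | $z_1^az_2^b$ | $bz_1p_1=az_2p_2$ |

Both quadrics are smooth. By Theorem 5.1, one square root suffices for these functions on any domain where they are regular with positive definite $B_x$. The exponents $a,b$ may be irrational.

**Example 3.** Every concave function has solution degree 1, since a vertex is optimal. So a hypothesis on positive eigenvalues is needed in Theorem 2.1.

Convexity alone does not suffice either. Consider $q=-\sqrt{x_1}-\sqrt{x_2}$ on the positive quadrant. A minimum point in the interior of an edge $ax_1+bx_2=c$ satisfies $a^2x_1=b^2x_2$, so $\delta(q)=1$. But $q$ is not a function of any $Q/\ell^2$, because the direction of its gradient is not rational.
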